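# Proportional Fairness When the Center Is the Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $k$-means clustering and in federated averaging, a cluster is served by the mean of its members. We study the core of non-centroid clustering when an agent's loss is her distance to this mean. Finite approximations of the core are known for freely chosen centers and for the average and maximum losses. We show that none exists for the distance-to-mean loss, even on the line.

We then determine exactly how much larger a deviating coalition must be for a finite approximation to return. Suppose that coalitions need $\delta n/k$ members. For every $\delta<2$, no finite approximation can be guaranteed. For $\delta=2$, an $O(k)$ approximation always exists, and for $\delta>2$, a $\big(51+\frac{25}{\delta-2}\big)$ approximation always exists, in every normed space. The same threshold holds when clusters minimize a sum of smooth, strongly convex risks. Finally, although these clusterings exist, it is NP-hard to compute even a $2^n$ approximation, for every fixed $\delta\ge2$.

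## 1 Introduction

The $k$-means objective charges each point the squared distance to the mean of its cluster. Caragiannis, Micha, and Shah [1] begin their study of non-centroid clustering with the two ways of writing this objective, one using centers and one using pairwise distances. Each form has led to a model of proportional fairness. In centroid clustering [2], an agent pays her distance to a center chosen by a planner. In non-centroid clustering [1], she pays a function of her cluster's membership, such as her average or maximum distance to the members. Both models seek an outcome in the *core*: no coalition of $n/k$ agents should be able to form a cluster in which all of them are better off.

The guarantees in these models do not cover the quantity that $k$-means actually charges an agent. This quantity matters in clustered federated learning, the main application in [1]. As observed there, a planner does not get to choose a cluster's model, because the members learn it together. In the simplest case, agent $i$ has an ideal parameter $x_i$, a cluster $S$ learns the mean $\mu(S)$ of its members' parameters, and her error is $\|x_i-\mu(S)\|$.

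This is a non-centroid loss with a new feature: distances can cancel. Two remote agents on opposite sides of a cluster can join it together without affecting anyone, although either one alone would ruin it. We ask:

> *Can the core be approximated when every cluster is served by its own mean? If not, how large must a coalition be before it can be protected?*

### 1.1 Our Contributions

We use the bicriteria core of [1]. A clustering is in the $(\alpha,\delta)$-core if no coalition of at least $\delta n/k$ agents can reduce every member's loss by a factor of more than $\alpha$. Table 1 summarizes our results.

| Coalition size | Existence | Computation |
|---|---|---|
| $1\le\delta<2$ | no finite $\alpha$, even on the line (Theorem 1) | |
| $\delta=2$ | $\alpha=51+25k/2$ (Theorem 2) | NP-hard even for $\alpha=2^n$ (Theorem 3) |
| $\delta>2$ | $\alpha=51+25/(\delta-2)$ (Theorem 2) | NP-hard even for $\alpha=2^n$ (Theorem 3) |

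*Table 1: The $(\alpha,\delta)$-core for the distance-to-mean loss. The first row holds for all sufficiently large $k$.*

Our main result is that **a finite approximation can be guaranteed for all $k$ if and only if $\delta\ge2$**. Equivalently, protecting all coalitions of size $n/k$ takes $(2-o(1))k$ clusters, and $2k$ suffice. In the lower bound, the number of agents does not depend on $\alpha$, so no function of $n$ and $k$ is a valid guarantee.

The number $2$ arises in the same way in both proofs. Each dense group needs one cluster for itself. It also needs a second cluster, at the scale where it meets another dense group, to hold the agents over whom the two would otherwise compete.

We also show that fully justified representation (FJR) remains easy to approximate for this loss. Appendix A extends the threshold from averaging to general federated training with smooth, strongly convex risks.

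### 1.2 Related Work

For centroid clustering, Chen et al. [2] introduce GreedyCapture and obtain the $(1+\sqrt2)$-core. Micha and Shah [3] obtain factor $2$ in Euclidean space. Cookson, Deltl, and Oh [4] obtain factor $2$ in every metric in which the agents' locations are feasible centers.

The closest work to ours is [1]. It gives the $2$-core for the maximum loss. For the average loss, it gives the $O(n/k)$-core and the $(\frac{2\delta}{\delta-1},\delta)$-core for every $\delta>1$. It rules out finite approximations only for arbitrary, non-geometric losses. Bredereck et al. [5] prove a lower bound of $2^{1/5}$ for the maximum loss.

Cookson, Shah, and Yu [6] obtain the $3$-core for the sum of a centroid loss and the maximum loss. They also show that the two separate cores cannot be approximated simultaneously. Their centers are chosen by the planner.

Preferences determined by a group's composition are classical in hedonic games. Milchtaich and Winter [7] and Feldman, Lewin-Eytan, and Naor [8] study unilateral deviations with a bounded number of groups, the latter with centers determined by the members. Donahue and Kleinberg [9] study the core of federated averaging when agents differ in sample size, their parameters come from a common prior, and the number of clusters is unrestricted. To our knowledge, the threshold question studied here has not been asked.

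We borrow several tools. Our algorithm begins with GreedyCapture as adapted in [1]. It then uses the farthest-first traversal of Gonzalez [10] to cover all relevant scales with linearly many balls, in the spirit of net-trees [11]. Reassigning agents after a greedy phase appears in [6], where agents move individually. Our lower bound contains a preference cycle of the kind found in the roommates problem [12] and in [1, Theorem 1].

## 2 Model

There is a set $N$ of $n$ agents, and agent $i$ is located at a point $x_i$ of a real normed space. A *$k$-clustering* $C$ partitions $N$ into at most $k$ clusters, and $C(i)$ denotes the cluster containing $i$. We write $B(z,r)$ for the closed ball with center $z$ and radius $r$.

**Loss function.** For $i\in S\subseteq N$, the *distance-to-mean loss* is
$$\ell_i(S)=\|x_i-\mu(S)\|,\qquad\text{where }\ \mu(S)=\frac1{|S|}\sum_{j\in S}x_j .$$
In Euclidean space, $\sum_i\ell_i(C(i))^2$ is the $k$-means objective. Squaring the loss only squares the approximation factors.

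**Definition 1 ($(\alpha,\delta)$-Core [1]).** For $\alpha\ge1$, a nonempty coalition $S$ *$\alpha$-deviates* from $C$ if $\alpha\,\ell_i(S)<\ell_i(C(i))$ for every $i\in S$. A $k$-clustering is in the *$(\alpha,\delta)$-core* if no coalition of size at least $\delta n/k$ $\alpha$-deviates from it. The *$\alpha$-core* is the case $\delta=1$.

## 3 Core

GreedyCapture repeatedly finds the smallest agent-centered ball containing $\lceil n/k\rceil$ remaining agents and turns them into a cluster. For our loss, it fails even against very large coalitions.

To see this, take a large $\Lambda$ and place agents at $-\Lambda^j,\Lambda^j,2\Lambda^j$ for $j=1,\dots,2k$. For each odd $j$, GreedyCapture merges triples $j$ and $j+1$ into a cluster with mean $(\Lambda^j+\Lambda^{j+1})/3$. The agents at $\pm\Lambda^j$ with $j$ odd form a third of the population and have mean $0$. By deviating, each of them improves by a factor of at least $(\Lambda-2)/3$.

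### 3.1 Coalitions Smaller Than $2n/k$

Our first result shows that every algorithm fails when $\delta<2$.

**Theorem 1.** *Let $k\ge1$ and $H\ge2$ be integers, and let*
$$n=\left\lceil \tfrac{k+H}{2}\right\rceil\,(H^2+4H+9).$$
*For every $\alpha\ge1$, there are $n$ agents on the line such that every $k$-clustering admits an $\alpha$-deviating coalition of size at least $H^2$.*

*Consequently, for every finite $\alpha$, the $(\alpha,\delta)$-core can be empty with $\delta=2-O(1/\sqrt k)$, and the $\alpha$-core can be empty for every $k\ge33$.*

The instance consists of about $k/2$ copies of one gadget, at very different scales. Every copy requires one cluster. A copy that does not receive a second cluster is left with a small dissatisfied team whose mean is exactly $0$. Teams from $H$ such copies can then deviate together.

**The gadget.** Choose real numbers
$$a_0,a_1\in\left(0,\tfrac1{4\alpha}\right),\qquad b_0,b_1\in\left(1-\tfrac1{4\alpha},1\right),\qquad w\in(0,1),\qquad p\in\left(0,\tfrac1H\right)$$
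such that $1,a_0,a_1,b_0,b_1,w,p$ are linearly independent over $\mathbb Q$. The gadget has the following $H^2+4H+9$ agents, where $\sigma\in\{0,1\}$ and $h\in\{0,\dots,H\}$. We first give them *nominal* positions, which we perturb below.

| Agents | Nominal position |
|---|---|
| five agents named $a_0,a_1,b_0,b_1,w$ | the number of the same name |
| a set $P$ of $H$ agents | $p$ |
| one agent $o_\sigma$ for each $\sigma$ | $-(a_{1-\sigma}+b_\sigma+Hp)$ |
| one agent $e_{\sigma,h}$ for each $\sigma,h$ | $4-a_\sigma-b_\sigma-w$ |
| a *layer* $Y_h$ of $H$ agents for each $h$ | $1$ |

Let $Y=\bigcup_hY_h$, and let $\nu(X)$ be the sum of the nominal positions of a set $X$. Define the *teams*
$$O_\sigma=\{a_{1-\sigma},b_\sigma,o_\sigma\}\cup P,\qquad E_{\sigma,h}=\{a_\sigma,b_\sigma,w,e_{\sigma,h}\}.$$
They satisfy $\nu(O_\sigma)=0$ and $\nu(E_{\sigma,h})=4$, and
$$O_0\cap O_1=P,\qquad O_\sigma\cap E_{\sigma,h}=\{b_\sigma\},\qquad O_{1-\sigma}\cap E_{\sigma,h}=\{a_\sigma\}.\tag{1}$$
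Agent $b_\sigma$ strongly prefers a mean near $1$, and agent $a_\sigma$ strongly prefers a mean near $0$. Thus each team has a member whom another team can lure away.

**Lemma 1.** *If $X$ is a subset of the gadget and $\nu(X)$ is an integer, then $X\setminus Y$ is empty or is a team.*

*Proof.* Let $s_\sigma$ be the number of agents $e_{\sigma,h}$ in $X$, and let $t_\sigma=\mathbf 1[o_\sigma\in X]$. By linear independence, the coefficients of $w,p,b_\sigma,a_\sigma$ in $\nu(X)$ vanish. Hence
$$\mathbf 1[w\in X]=s_0+s_1,\qquad |X\cap P|=H(t_0+t_1),$$
$$\mathbf 1[b_\sigma\in X]=s_\sigma+t_\sigma,\qquad \mathbf 1[a_\sigma\in X]=s_\sigma+t_{1-\sigma}.$$
It follows that any two of $s_0,s_1,t_0,t_1$ sum to at most $1$. If all four are zero, the equations give $X\setminus Y=\emptyset$. Otherwise exactly one equals $1$, and the equations say that $X\setminus Y$ is a corresponding team. ∎

**Actual positions.** There are finitely many subset sums, so we can fix $\gamma\in(0,1/4)$ such that, for every subset $X$ of the gadget and every integer $m$,
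$$|\nu(X)-m|\le2n\gamma\quad\Longrightarrow\quad\nu(X)=m.\tag{2}$$
Set
$$\varepsilon_H=\frac{\gamma}{(\alpha+1)H^2},\qquad \varepsilon_{h-1}=\frac{\varepsilon_h}{(\alpha+2)n}\quad(h=H,\dots,1).$$
Move layer $Y_h$ to $1+\varepsilon_h$, and move $e_{\sigma,h}$ to the left by $H\sum_{h'\ne h}\varepsilon_{h'}$. No agent moves by more than $\gamma$, and all positions lie in $[-4,4]$. Each $O_\sigma$ still has mean $0$. The coalition
$$F_{\sigma,h}=E_{\sigma,h}\cup(Y\setminus Y_h)$$
has $H^2+4$ members and mean exactly $1$.

**The instance.** Let $M=5\alpha+4$, and let $\xi>0$ be the smallest absolute value of a nonzero subset sum of actual positions in the gadget. Choose
$$\Lambda>\max\{M/\gamma,\ n(M+4)/\xi\}.$$
The instance consists of $L=\lceil(k+H)/2\rceil$ copies of the gadget, where the positions in copy $j$ are multiplied by $\Lambda^j$.

A nonempty cluster $A$ is *attached* to copy $j$ if $\gamma\Lambda^j\le|\mu(A)|\le M\Lambda^j$. Since $\Lambda>M/\gamma$, each cluster is attached to at most one copy.

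In the next two lemmas, we fix a copy $j$ and divide all positions in the instance by $\Lambda^j$. Names of agents and teams refer to this copy.

**Lemma 2.** *Let $A\subseteq N$ be nonempty, and let $X$ be its intersection with copy $j$.*

1. *If $|\mu(A)|\le\gamma$, then $X\in\{\emptyset,O_0,O_1\}$.*
2. *If $|\mu(A)-1|\le\gamma$, then $A\setminus Y$ is empty or equals some $E_{\sigma,h}$.*

*Proof.* In both cases $|\mu(A)|\le M$. Suppose that the members of $A$ in some copy $j'>j$ have a nonzero sum, and take the largest such $j'$. Then
$$\Big|\sum_{i\in A}x_i\Big|\ge\Lambda^{j'-j-1}(\Lambda\xi-4n)>nM,$$
a contradiction. Hence the higher copies contribute zero to the sum of $A$.

Each agent in a lower copy has $|x_i|\le4/\Lambda\le\gamma$, and each agent in copy $j$ is within $\gamma$ of her nominal position. Therefore $\nu(X)$ differs from $|A|\,\mu(A)$ by at most $n\gamma$. By (2), we get $\nu(X)=0$ in the first case and $\nu(X)=|A|$ in the second.

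By Lemma 1, $\nu(X)=|X\cap Y|+4$ if $X\setminus Y$ is some $E_{\sigma,h}$. Otherwise $X\setminus Y\in\{\emptyset,O_0,O_1\}$ and $\nu(X)=|X\cap Y|$. Thus $\nu(X)=0$ excludes both layer agents and a team $E_{\sigma,h}$, while $\nu(X)=|A|$ means that these make up all of $A$. ∎

**Lemma 3.** *Suppose that no coalition of size at least $H^2$ $\alpha$-deviates from $C$. Then at least one cluster is attached to copy $j$. If exactly one is, then for some $\sigma$, every $i\in O_\sigma$ has $\ell_i(C(i))>\alpha|x_i|$.*

*Proof.* In the coalition $Y$, every loss is at most $\varepsilon_H$. Since $Y$ does not deviate, some $i\in Y$ has $\ell_i(C(i))\le\alpha\varepsilon_H$. Her cluster $A^*$ satisfies
$$|\mu(A^*)-1|\le(\alpha+1)\varepsilon_H\le\gamma,$$
so it is attached to copy $j$.

Suppose that $A^*$ is the only attached cluster. Every other cluster $A$ is either *low*, meaning $|\mu(A)|<\gamma$, or *high*, meaning $|\mu(A)|>M$. An agent of copy $j$ in a high cluster has loss more than $5\alpha$. She therefore improves by a factor of more than $\alpha$ in any coalition with mean $0$ or $1$. By Lemma 2(2), there are two cases.

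*Case 1: $A^*\subseteq Y$.* By Lemma 2(1) and $O_0\cap O_1\neq\emptyset$, there is a $\sigma$ such that all agents of copy $j$ in low clusters belong to $O_\sigma$. Let $h$ be the largest index with $Y_h\cap A^*\ne\emptyset$. Then $\mu(A^*)\ge1+\varepsilon_h/n$. Consider the members of $F_{\sigma,h}$.

- A member in $A^*$ lies in a layer $h'<h$. Her current loss is at least $\varepsilon_h/n-\varepsilon_{h'}>\alpha\varepsilon_{h'}$, and her loss in $F_{\sigma,h}$ is $\varepsilon_{h'}$.
- By (1), the only member who can be in a low cluster is $b_\sigma$. Her loss there exceeds $1/2>\alpha(1-b_\sigma)$.
- All other members are in high clusters.

Thus $F_{\sigma,h}$ $\alpha$-deviates, and this case is impossible.

*Case 2: $A^*\setminus Y=E_{\sigma,h}$ for some $\sigma,h$.* By (1), both $O_0$ and $O_1$ meet $A^*$. By Lemma 2(1), no agent of copy $j$ is then in a low cluster. The only member of $O_{1-\sigma}$ in $A^*$ is $a_\sigma$, whose loss exceeds $1/2>\alpha a_\sigma$. Its other members are in high clusters. Hence $O_{1-\sigma}$ is the required team. ∎

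*Proof of Theorem 1.* Suppose that some $k$-clustering admits no $\alpha$-deviating coalition of size at least $H^2$. Let $m$ be the number of copies with exactly one attached cluster. By Lemma 3, $k\ge m+2(L-m)$, so $m\ge2L-k\ge H$.

Take the teams given by Lemma 3 in $H$ of these copies. Their union $S$ has $H(H+3)$ members and mean $0$. Every $i\in S$ satisfies $\ell_i(C(i))>\alpha|x_i|=\alpha\,\ell_i(S)$, a contradiction.

Hence the $(\alpha,\delta)$-core is empty whenever $\delta\le kH^2/n$. For $H=\lceil\sqrt k\rceil$, we have
$$\frac{kH^2}{n}\ge\frac{2}{\left(1+\frac{H+1}{k}\right)\left(1+\frac4H+\frac9{H^2}\right)}=2-O(1/\sqrt k).$$
For $H=10$ and $k\ge33$, we have $n\le149(k+11)/2\le100k$, which gives the claim for $\delta=1$. ∎

Irrational coordinates are only a convenience. The conclusion rests on finitely many strict inequalities, so it survives a small perturbation. After scaling, the agents may be taken to lie at distinct integers.

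### 3.2 Coalitions of Size at Least $2n/k$

We now match Theorem 1.

**Theorem 2.** *Let $\delta\ge2$ and $\beta=\frac{k}{(\delta-2)k+\delta}$. In every normed space, there is a $k$-clustering in the $(51+25\beta,\delta)$-core. Here $\beta=k/2$ for $\delta=2$, and $\beta<1/(\delta-2)$ for $\delta>2$.*

For $k=1$ no coalition is large enough, so assume $k\ge2$. Set
$$q=\lfloor k/2\rfloor,\qquad \tau=\left\lfloor\frac n{q+1}\right\rfloor+1,\qquad \lambda=\frac{26}{25}+\beta.$$
Note that $\tau\le n$ and $\tau-1\le 2n/(k+1)$.

**Our algorithm.** The algorithm records at most $k$ balls and builds one cluster for each. By default, an agent joins the smallest ball containing her. A group may instead join a much smaller ball as *guests*, provided that the group's mean is close to that ball.

> **Algorithm 1: CaptureAndBalance**
>
> 1. **Capture.** Set $N'=N$. While $|N'|\ge\tau$, record a smallest ball that is centered at an agent of $N'$ and contains at least $\tau$ agents of $N'$, and remove $\tau$ of these agents from $N'$. Let $Z$ be the set of recorded centers.
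> 2. **Connect.** Order $Z$ as $z_1,z_2,\dots$, where $z_1$ is arbitrary and each subsequent $z_j$ is farthest from $\{z_1,\dots,z_{j-1}\}$. Call this distance $\Delta_j$, and put $\Delta_1=\infty$. Record a ball centered at $z_1$ that contains all agents, and record $B(z_j,\frac72\Delta_j)$ for each $j\ge2$.
> 3. **Find homes.** The *home* of each $i\in N$ is a smallest recorded ball containing $x_i$. Let $u_i$ be its radius. All agents are still unassigned.
> 4. **Balance.** A nonempty set $T\subseteq N$ *fits* a recorded ball $B(z,r)$ if
> $$\|\mu(T)-z\|\le\lambda r\qquad\text{and}\qquad r<\|x_i-z\|\le u_i/8\ \text{ for all }i\in T.$$
> While some set of unassigned agents fits some ball, assign its members to that ball as guests.
> 5. Assign every remaining agent to her home. The agents assigned to each ball form a cluster.

Since $\tau>n/(q+1)$, Step 1 records at most $q$ balls. Step 2 records at most $q$ more, so the output is a $k$-clustering. Each iteration of Step 4 assigns a new agent, so the algorithm terminates.

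We need one property from each of Steps 1, 2, and 4. The first is the usual GreedyCapture argument.

**Lemma 4.** *Every set $X$ of at least $\tau$ agents contains an agent $i$ with $u_i\le\operatorname{diam}(X)$.*

*Proof.* Step 1 ends with fewer than $\tau$ agents, so it removes a member of $X$. Consider the first iteration in which it does so. At its start $X\subseteq N'$, so the recorded ball has radius at most $\operatorname{diam}(X)$. This ball contains the removed member. ∎

The second property says that no center is much closer to a guest than the center of her assigned ball. This rules out the luring of agents that drives Theorem 1.

**Lemma 5.** *If $z'\in Z$ and $\|x_i-z'\|\le u_i/8$, then $\|x_i-z'\|\le8\|x_i-z\|$ for every $z\in Z$.*

*Proof.* Let $D=\|x_i-z'\|$, and suppose that $\|x_i-z\|<D/8$ for some $z\in Z$. Then $\Delta=\|z-z'\|$ satisfies $7D/8<\Delta<9D/8$.

The sequence $\Delta_j$ is nonincreasing. Hence $Z'=\{z_j:\Delta_j\ge\Delta/2\}$ is a prefix of the ordering, and every point of $Z$ is at distance less than $\Delta/2$ from $Z'$. Choose $y,y'\in Z'$ with $\|y-z\|<\Delta/2$ and $\|y'-z'\|<\Delta/2$. Then $0<\|y-y'\|<2\Delta$.

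Let $z_j$ be the later of $y$ and $y'$ in the ordering. We have $j\ge2$ and $\Delta/2\le\Delta_j<2\Delta$. Since $x_i$ is within $D$ of both $z$ and $z'$,
$$\|x_i-z_j\|<D+\frac\Delta2<\frac{23}{14}\Delta\le\frac{23}{7}\Delta_j<\frac72\Delta_j.$$
So $x_i$ lies in the ball recorded for $z_j$ in Step 2. This gives $u_i\le\frac72\Delta_j<7\Delta<8D$, contradicting $D\le u_i/8$. ∎

The third property is that guests do little harm, however many arrive.

**Lemma 6.** *In the output $C$, every agent $i$ has $\ell_i(C(i))\le(1+\lambda)u_i$. If $i$ is a guest of a ball with center $z$, then $\ell_i(C(i))\le(1+\lambda)\|x_i-z\|$.*

*Proof.* The cluster of $B(z,r)$ is a disjoint union of sets that fit this ball and single agents inside it. Each part has its mean in the convex set $B(z,\lambda r)$, so the cluster does too. Hence each member $i$ has loss at most $\|x_i-z\|+\lambda r$. An agent assigned to her home has $\|x_i-z\|\le r=u_i$, and a guest has $r<\|x_i-z\|\le u_i$. Both bounds follow. ∎

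*Proof of Theorem 2.* Let $\alpha=25(1+\lambda)=51+25\beta$. Suppose that a coalition $S$ with $|S|\ge\delta n/k$ $\alpha$-deviates from the output of Algorithm 1, and let $c=\mu(S)$. By Lemma 6,
$$\|x_i-c\|<u_i/25\qquad\text{for all }i\in S.\tag{3}$$
Let $B(z,R)$ be the home of a member of $S$ with the smallest $u_i$. Applying (3) to this member gives $R>0$ and
$$\|c-z\|<\tfrac{26}{25}R.\tag{4}$$
Split $S$ into
$$S_0=\{i\in S:\|x_i-c\|<R/2\}\qquad\text{and}\qquad T=S\setminus S_0.$$
We show that $T$ is nonempty, fits $B(z,R)$, and contains no guest. This contradicts the termination of Step 4.

*$T$ is nonempty.* Any two members of $S_0$ are at distance less than $R$, and all members have $u_i\ge R$. By Lemma 4, $|S_0|\le\tau-1\le2n/(k+1)<|S|$. Thus $T\neq\emptyset$, and
$$\frac{|S_0|}{|T|}\le\frac{2/(k+1)}{\delta/k-2/(k+1)}=2\beta.\tag{5}$$

*$T$ fits $B(z,R)$.* Since $\sum_{i\in T}(x_i-c)=-\sum_{i\in S_0}(x_i-c)$, inequalities (4) and (5) give
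$$\|\mu(T)-z\|\le\frac{|S_0|}{|T|}\cdot\frac R2+\|c-z\|\le\lambda R.\tag{6}$$
Now let $i\in T$. Using $R\le2\|x_i-c\|$ together with (4) and (3), we get
$$\|x_i-z\|\le\tfrac{77}{25}\|x_i-c\|<\tfrac{77}{625}u_i<u_i/8.\tag{7}$$
Moreover, $u_i>25\|x_i-c\|>R$. By the definition of $u_i$, this implies $x_i\notin B(z,R)$, that is, $\|x_i-z\|>R$. Hence $T$ fits $B(z,R)$.

*$T$ contains no guest.* Suppose that $i\in T$ is a guest of a ball with center $z'$. Since she improves by a factor of more than $\alpha$, Lemma 6 gives $\|x_i-c\|<\|x_i-z'\|/25$. The first inequality of (7) then yields
$$\|x_i-z\|<\tfrac{77}{625}\|x_i-z'\|<\tfrac18\|x_i-z'\|.$$
As a guest, she has $\|x_i-z'\|\le u_i/8$, so this contradicts Lemma 5. ∎

Theorems 1 and 2 determine when the approximation is finite. They leave open its size at the threshold.

> **Open Question 1:** Is the $(\alpha,2)$-core always nonempty for some absolute constant $\alpha$?

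## 4 Computation

Only Step 4 of Algorithm 1 is expensive, because it searches for a subset with a prescribed approximate mean. For Euclidean instances with integer points in $[-W,W]^d$, dynamic programming over the size and sum of a subset performs this search with at most $(n+1)(2nW+1)^d$ states. The algorithm therefore runs in pseudopolynomial time in every fixed dimension.

### 4.1 Hardness for the Core

The subset search cannot be avoided, even if we accept an exponential approximation factor.

**Theorem 3.** *Fix a rational $\delta\ge2$. Given $k$ and $n\ge8$ agents at integer points on the line, a $k$-clustering in the $(2^n,\delta)$-core always exists, but computing one is NP-hard.*

*Proof.* If $k\ge n$, singleton clusters give every agent loss zero. Otherwise existence follows from Theorem 2, since $51+25n/2\le2^n$ for $n\ge8$.

For hardness, we reduce from Subset Sum [13]. After appending the negated target, the problem is to decide whether integers $y_1,\dots,y_m$ have a nonempty subset with sum zero. Let
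$$W=\max\{1,|y_1|,\dots,|y_m|\},\quad k=\lceil2\delta m\rceil,\quad n=2km,\quad\alpha=2^n,\quad\Lambda=(\alpha+3)nW.$$
For $j=1,\dots,2k$, copy $j$ consists of agents at $\Lambda^jy_1,\dots,\Lambda^jy_m$. This instance has polynomial bit length.

Let $C$ be in its $(\alpha,\delta)$-core. The *top copy* of a cluster is the highest copy that it meets. We claim that the Subset Sum instance is solvable if and only if some cluster meets its top copy in a set with sum zero. This condition can be checked in polynomial time, and the "if" direction is immediate.

For the converse, suppose that no cluster has this property. A cluster $A$ with top copy $j$ then has $|\mu(A)|\ge\Lambda^j/n-W\Lambda^{j-1}$. Any $i\in A$ from a lower copy has $|x_i|\le W\Lambda^{j-1}$, and hence
$$\ell_i(A)\ge\Lambda^{j-1}(\Lambda/n-2W)=(\alpha+1)W\Lambda^{j-1}>\alpha|x_i|.$$
At least $k$ copies are not the top copy of any cluster. If a nonempty zero-sum subset exists, take it in each of these copies. The resulting coalition has mean $0$ and at least $k\ge2\delta m=\delta n/k$ members. It $\alpha$-deviates, a contradiction. ∎

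### 4.2 Fully Justified Representation

A clustering $C$ is *$\alpha$-FJR* if no $S$ with $|S|\ge n/k$ satisfies $\alpha\max_{i\in S}\ell_i(S)<\min_{i\in S}\ell_i(C(i))$. Two results of [1] show that this relaxation escapes both of our negative theorems: a $1$-FJR clustering exists for arbitrary losses, and GreedyCapture is $2$-FJR for the maximum loss $\ell_i^{\max}(S)=\max_{j\in S}\|x_i-x_j\|$.

**Proposition 1.** *For the distance-to-mean loss, a $1$-FJR clustering exists, and GreedyCapture computes a $4$-FJR clustering in polynomial time.*

*Proof.* Existence is the first cited result. For the second claim, convexity gives $\ell_i\le\ell_i^{\max}$, and the triangle inequality gives
$$\max_{i\in S}\ell_i^{\max}(S)=\operatorname{diam}(S)\le2\max_{i\in S}\ell_i(S).$$
A violation of $4$-FJR for $\ell$ is therefore a violation of $2$-FJR for $\ell^{\max}$. ∎

## 5 Discussion

When centers must be means, a finite approximation of the core requires asymptotically twice as many clusters, and doubling is enough. Any constant factor beyond doubling gives a constant approximation that does not depend on the dimension.

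We have not optimized the constants in Theorem 2, nor determined the smallest $k$ for which the ordinary core is inapproximable. Both negative results also use positions spread over many scales, which suggests a quantitative question.

> **Open Question 2:** If the ratio between the largest and smallest nonzero distances is polynomial in $n$, which core approximations exist for $\delta<2$, and which can be computed in polynomial time in high dimension?

## Appendix A: Strongly Convex Risks

Suppose that agent $i$ has a differentiable risk $f_i$ on Euclidean $\mathbb R^d$ that is $1$-strongly convex, has a $\kappa$-Lipschitz gradient, and is minimized at $x_i$. A cluster $S$ learns the model
$$\theta(S)=\arg\min_\theta\sum_{i\in S}f_i(\theta),$$
and the loss of agent $i$ is $\ell_i(S)=\|x_i-\theta(S)\|$. The choice $f_i(\theta)=\frac12\|\theta-x_i\|^2$ recovers the distance-to-mean loss, so Theorem 1 applies for every $\kappa\ge1$. The next result shows that the threshold is again $2$.

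**Theorem 4.** *Let $\delta\ge2$, and let $\beta$ be as in Theorem 2. For these losses, there is a $k$-clustering in the $(\kappa(51+25\beta),\delta)$-core. The same clustering is in the $(\kappa^3(51+25\beta)^2,\delta)$-core for the excess risk $f_i(\theta(S))-f_i(x_i)$.*

*Proof.* Run Algorithm 1 on the points $x_i$, replacing the condition $\|\mu(T)-z\|\le\lambda r$ by
$$\Big\|\sum_{i\in T}\nabla f_i(z)\Big\|\le\kappa\lambda r\,|T|.\tag{8}$$
Lemmas 4 and 5 are unaffected.

An agent in $B(z,r)$ has $\|\nabla f_i(z)\|\le\kappa r$, and (8) is preserved under disjoint unions. Hence the whole cluster $A$ of this ball satisfies (8). The function $\sum_{i\in A}f_i$ is $|A|$-strongly convex, so $\|\theta(A)-z\|\le\kappa\lambda r$. Lemma 6 therefore holds with $\kappa\lambda$ in place of $\lambda$.

Now follow the proof of Theorem 2 with $c=\theta(S)$ and $\alpha=25(1+\kappa\lambda)\le\kappa(51+25\beta)$. The only step that uses the fact that $c$ is a mean is (6). Since $\sum_{i\in S}\nabla f_i(c)=0$, we can replace it by
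$$\Big\|\sum_{i\in T}\nabla f_i(z)\Big\|\le\Big\|\sum_{i\in S_0}\nabla f_i(c)\Big\|+\kappa|T|\,\|c-z\|\le\kappa|S_0|\frac R2+\frac{26}{25}\kappa R|T|\le\kappa\lambda R|T|.$$
This is (8) for $T$ and $B(z,R)$, which proves the first claim.

The second claim follows because the excess risk lies between $\frac12\ell_i(S)^2$ and $\frac\kappa2\ell_i(S)^2$. ∎
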